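# MINIMAX AND ADAPTIVE ESTIMATION OF CONVOLUTION POWERS FROM NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Given $n$ independent copies of $Y=X+\varepsilon$, we estimate the $\ell$-fold convolution of the density of $X$ under integrated squared loss. We threshold the empirical characteristic function and prove an oracle inequality that strengthens the one of Chesneau, Comte, Mabon and Navarro. For $\ell\ge2$ we find the minimax rate for each combination of their ordinary smooth and supersmooth classes, and a single estimator attains all these rates without loss. For smoothness $\alpha$ and noise of order $a$ the rate is $(\log n/n)^{\alpha\ell/(\alpha+a)}\vee n^{-1}$, whereas the earlier exponent was $2\alpha\ell/(2\alpha+2a+1)$. The logarithmic penalty of the earlier inequality can be removed for ordinary smooth noise, while a factor $\log n$ is unavoidable for Gaussian noise. When the noise law is learnt from a sample of size $M$, we obtain the minimax rate in $(n,M)$, again adaptively.

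## 1. MOTIVATIONS

An insurer who records individual claims with error may need the law of the total of $\ell$ true claims. This leads to the model

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

in which all the $X_j$ and $\varepsilon_j$ are independent, with respective densities $f$ and $f_\varepsilon$. The function to be recovered is the density of $X_1+\dots+X_\ell$,

$$g_\ell=f\star\cdots\star f\qquad(\ell\text{ factors}).\tag{2}$$

Without noise, $g_\ell$ can often be estimated at the parametric rate; see Frees (1994), Schick and Wefelmeyer (2004) and Chesneau et al. (2013). The case $\ell=1$ is density deconvolution, for which we refer to Fan (1991), Comte et al. (2006) and Butucea and Tsybakov (2008). Deconvolution with an estimated noise law is treated by Neumann (1997), Johannes (2009) and Kappus and Mabon (2014).

For $\ell\ge2$ with noise, the strongest results we know are those of Chesneau, Comte, Mabon and Navarro (2015), hereafter CCMN. They select a spectral cutoff by penalization and prove oracle inequalities with logarithmic losses, for known and unknown noise (Theorems 2.1 and 3.1 in their preprint, whose numbering we use). For smoothness $\alpha$ and ordinary smooth noise of order $a$, their adaptive rate is

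$$(\log n/n)^{2\alpha\ell/(2\alpha+2a+1)}\vee(\log n/n).$$

They give no lower bound, and no rate when $f$ and $f_\varepsilon$ are both supersmooth.

We show that this rate is not optimal, and that in general no choice of cutoff is. In the Fourier domain the loss behaves like an $\mathbb L^{2\ell}$ loss, while smoothness is an $\mathbb L^2$ constraint. The hardest densities therefore have one narrow spectral peak at an unknown frequency. A cutoff that reaches the peak also collects the noise at all lower frequencies. The phenomenon is analogous to sparse estimation in the Gaussian sequence model (Donoho and Johnstone, 1994).

We therefore select frequencies one by one. Thresholding of the empirical characteristic function was used for $\ell=1$, with a logarithmic loss, by Duval and Kappus (2018) and Ammous et al. (2023). Our threshold depends on the variance accumulated up to the current frequency, and for $\ell\ge2$ it gives exact rates. A second estimator adds a block rule, in the spirit of Hall et al. (1998) and Efromovich (2008).

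Section 2 deals with known noise and Section 3 with unknown noise. Section 4 compares the rates on examples. Section 5 contains the proofs, and Section 6 states two classical tools.

## 2. ESTIMATION WITH KNOWN NOISE DENSITY

### 2.1. Notations and assumptions

We write $h^*(u)=\int h(x)e^{-iux}dx$, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\langle u\rangle=(1+u^2)^{1/2}$. Set $\varphi=f^*$, $\psi=f_\varepsilon^*$, $f_Y^*=\varphi\psi$ and $\hat f_Y^*(u)=n^{-1}\sum_je^{-iuY_j}$. The positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$, $M$ or $f$. Throughout, $f\in\mathbb L^2$ and

**(A1)** $\psi$ does not vanish.

For $a,b>0$, the noise is called OS($a$), respectively SS($b$), if $c_\varepsilon\le\nu^2|\psi|^2\le C_\varepsilon$ with $\nu(u)=\langle u\rangle^a$, respectively $\nu(u)=e^{|u|^b}$. Put $d=0$ in the first case and $d=(b-1)_+$ in the second. For lower bounds only, we use a condition of the type found in Fan (1991):

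**(A2)** $\psi$ is continuously differentiable on $[1,\infty)$, and there $|\psi'(u)|\le Cu^d/\nu(u)$.

It holds for Laplace and Gamma noise, and for the stable laws $\psi(u)=e^{-|u|^b}$, $b\le 2$. Define

$$\sigma^2(u)=\frac1{n|\psi(u)|^2},\qquad V(u)=\int_{|v|\le|u|}\sigma^{2\ell}(v)\,dv,$$

$$\mathcal B(m)=\int_{|u|>\pi m}|\varphi|^{2\ell}+\int_{|u|\le\pi m}|\varphi|^{2\ell-2}\sigma^2+V(\pi m),\qquad \mathcal O_n(f)=\min_{m\in\{1,\dots,n\}}\mathcal B(m).$$

Note that $\mathcal B(m)\ge n^{-\ell}$. The variance bound of CCMN is a positive combination of the integrals of $|\varphi|^{2(\ell-k)}\sigma^{2k}$, $1\le k\le\ell$, and the two extreme terms dominate the others. So $\mathcal B(m)$ is their bias–variance bound, up to constants. Their Theorem 2.1 bounds the adaptive risk by

$$C\min_{m\in\{1,\dots,n\}}\{\mathcal B(m)+\mathrm{pen}_\ell(m)\},\quad\text{where }\ \mathrm{pen}_\ell(m)\ge c\,V(\pi m)\log^\ell\big(e+n^\ell V(\pi m)\big).\tag{3}$$

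### 2.2. Estimators

For a bounded set $K$ of frequencies, let

$$\hat g_K(x)=\frac1{2\pi}\int_K\Big(\frac{\hat f_Y^*(u)}{\psi(u)}\Big)^\ell e^{iux}du.\tag{4}$$

CCMN take $K=[-\pi m,\pi m]$. We fix $\kappa>4$ and $\rho\in[n^{-\ell},n^{-1}]$, and set

$$\Lambda(u)=\log\big(e+V(u)/\rho\big),\qquad \hat K=\{u:\ n|\hat f_Y^*(u)|^2\ge\kappa\Lambda(u)\},\qquad \hat g=\hat g_{\hat K}.\tag{5}$$

The set $\hat K$ is bounded, since $|\hat f_Y^*|\le1$ and $\Lambda(u)\to\infty$.

For the second estimator, let $J=\lceil\log_2(\pi n)\rceil$ and $B_j=\{2^{j-1}<|u|\le2^j\}$. Let $\hat D$ be the union of the blocks $B_j$, $1\le j\le J$, such that

$$\hat S_j:=\int_{B_j}\big(n|\hat f_Y^*|^2\wedge200\ell j\big)^\ell\ge(100\ell)^\ell\,2^j,$$

and put $\hat g^\circ=\hat g_{\hat K\cup\hat D}$. The truncation in $\hat S_j$ prevents one high peak from bringing in a whole block. The numerical constants are not optimized.

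### 2.3. Risk bounds

For a function $\lambda\ge1$, define

$$\mathcal L=\int|\varphi|^{2\ell-2}\big(|\varphi|^2\wedge\sigma^2\big),\qquad \mathcal R(\lambda)=\mathcal L+\int\big(|\varphi|^2\wedge\lambda\sigma^2\big)^\ell.$$

**Theorem 2.1.** *Let $\ell\ge1$ and assume (A1). For all $n$, with $C$ depending only on $\ell$ and $\kappa$,*

$$\mathbb E\|\hat g-g_\ell\|^2\le C\big(\mathcal R(\Lambda)+\rho\big).$$

Bias and variance are now balanced at each frequency separately. For $\rho=n^{-\ell}$ and every $m$, we have $\mathcal R(\Lambda)+\rho\le3\mathcal B(m)+\Lambda(\pi m)^\ell V(\pi m)$. Thus $\hat g$ satisfies the bound (3), under the same assumptions. For ordinary smooth noise the penalty can be dropped altogether.

**Theorem 2.2.** *Let $\ell\ge1$, let $f_\varepsilon$ be OS($a$), and put $\Lambda_0(u)=\log(e+|u|)$. For all $n$, with $C$ depending only on $\ell,\kappa,a,c_\varepsilon,C_\varepsilon$,*

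$$\mathbb E\|\hat g^\circ-g_\ell\|^2\le C\big(\min\{\mathcal O_n(f),\mathcal R(\Lambda_0)\}+\rho\big).$$

For $\ell=1$, adaptation without a logarithm under such noise is due to Comte et al. (2006). For Gaussian or Cauchy noise, no estimator satisfies such an inequality.

**Proposition 2.1.** *Let $\ell\ge1$, and let $f_\varepsilon$ be SS($b$), $b\ge1$, and satisfy (A2). For large $n$, with the infimum taken over all estimators,*

$$\inf_{\bar g}\ \sup_{\|f\|\le1}\ \frac{\mathbb E\|\bar g-g_\ell\|^2}{\mathcal O_n(f)}\asymp\log n.$$

The upper bound here needs only (A1). We do not determine the order of this ratio for $b<1$.

### 2.4. Rates of convergence

Let $L>1$. We consider classes $\mathcal F$ of densities defined by

$$\int|\varphi|^2\omega_1^2\le L,\qquad\sup|\varphi|^2\omega_2^2\le L.$$

The class $\mathcal A(\beta,L)$, $\beta>0$, has $\omega_1=\omega_2=e^{|u|^\beta}$. The class $\mathcal S(\alpha,\gamma,L)$, with $\alpha>0$ and $0\le\gamma\le\alpha$, has $\omega_1=\langle u\rangle^\alpha$ and $\omega_2=\langle u\rangle^\gamma$. The classes of CCMN are $\mathcal A(\beta,L)$ and $\mathcal S(\alpha,\alpha,L)$, and $\gamma=0$ gives the usual Sobolev ball. Put $s=\alpha+(\ell-1)\gamma$ and

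$$T(U)=U^{-2s}\ \text{ for }\mathcal S,\qquad T(U)=U^{-(\beta-1)_+}e^{-2\ell U^\beta}\ \text{ for }\mathcal A.$$

Define $m_n>0$ by $2m_n^\beta+2m_n^b=\log n$, and let $\mu_M=(\frac12\log M)^{1/b}$.

| Case | Class | Noise | $r_n$ | $r'_M$ |
|---|---|---|---|---|
| 1 | $\mathcal S$ | OS($a$) | $(\log n/n)^{s/(\gamma+a)}\vee n^{-1}$ | $M^{-s/a}\vee M^{-1}$ |
| 2 | $\mathcal S$ | SS($b$) | $(\log n)^{-2s/b}$ | $(\log M)^{-2s/b}$ |
| 3 | $\mathcal A$ | OS($a$), or SS($b$) with $b\le\beta$, except case 4 | $1/n$ | $1/M$ |
| 4 | $\mathcal A$ | SS($b$) with $b=\beta<1$, and $\ell=2$ | $(\log\log n)/n$ | $1/M$ |
| 5 | $\mathcal A$ | SS($b$) with $b>\beta$ | $T(m_n)$ | $T(\mu_M)$ |

TABLE 1. Minimax rates for $\ell\ge2$. The last column is used in Section 3.

**Theorem 2.3.** *Let $\ell\ge2$ and $\rho=1/n$. In each case of Table 1, for large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat g-g_\ell\|^2\le Cr_n.$$

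*The same holds for $\hat g^\circ$ if the noise is OS($a$). Under (A2), every estimator $\bar g$ satisfies $\sup_{f\in\mathcal F}\mathbb E\|\bar g-g_\ell\|^2\ge cr_n$.*

Neither estimator uses the class, so adaptation over these classes costs nothing. For $\gamma=\alpha$, the rate in case 1 is

$$(\log n/n)^{\alpha\ell/(\alpha+a)}\vee n^{-1}.$$

It is parametric if and only if $\alpha(\ell-1)>a$. CCMN obtain $1/n$ when $\alpha(\ell-1)>a+1/2$, with a nonadaptive cutoff. In case 2 their tables print the exponent $-4\ell\alpha/b$. This is a misprint: their computation gives $-2\ell\alpha/b$, which Theorem 2.3 shows to be optimal.

The gain in case 1 cannot be had by a better choice of cutoff, even one that uses both the data and $f$.

**Proposition 2.2.** *In case 1, for large $n$,*

$$\sup_{f\in\mathcal F}\ \mathbb E\inf_{t>0}\|\hat g_{[-t,t]}-g_\ell\|^2\ge c\,n^{-2s\ell/(2s+2a\ell+1)}.$$

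Since $s\ge\ell\gamma$, this exceeds $r_n$ by a power of $n$ whenever $s\le\gamma+a$, that is, whenever the minimax rate is not parametric.

## 3. ESTIMATION WITH UNKNOWN NOISE DENSITY

### 3.1. Estimators and risk bounds

Suppose now that $f_\varepsilon$ is accessible only through an i.i.d. sample $\varepsilon'_1,\dots,\varepsilon'_M$, independent of the $Y_j$. Following Neumann (1997), set

$$\hat\psi(u)=\frac1M\sum_{j=1}^Me^{-iu\varepsilon_j'},\qquad\frac1{\tilde\psi(u)}=\frac{\mathbf 1\{|\hat\psi(u)|\ge M^{-1/2}\}}{\hat\psi(u)}.$$

Replacing $1/\psi$ by $1/\tilde\psi$ in $V$, (4) and (5) defines $\tilde V,\tilde\Lambda,\tilde K,\tilde g_K$ and $\tilde g$. Let $\tilde g^\circ=\tilde g_{\tilde K\cup\hat D}$. Where $1/\tilde\psi$ is nonzero, its modulus lies in $[1,\sqrt M]$. Hence $\{1/\tilde\psi\ne0,\ \kappa\tilde\Lambda\le n\}$ has finite measure, and both estimators are well defined. Put

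$$\mathcal W=\int|\varphi|^{2\ell}\Big(1\wedge\frac1{M|\psi|^2}\Big).$$

**Theorem 3.1.** *For all $n$ and $M$, Theorems 2.1 and 2.2 hold for $\tilde g$ and $\tilde g^\circ$ respectively, with $\rho$ replaced by $\rho+\mathcal W$ on the right-hand sides.*

For every $m$, $\mathcal W$ is at most the bias plus $M^{-1}\int_{|u|\le\pi m}|\varphi|^{2\ell}|\psi|^{-2}$. Both terms already occur in the nonadaptive bound of CCMN. We thus recover the bound of their Theorem 3.1, without its powers of $\log M$, its logarithmic weight and its second penalty.

### 3.2. Rates of convergence

Let $\mathcal E$ be the set of all OS($a$) densities, or of all SS($b$) densities, with given constants $c_\varepsilon,C_\varepsilon$.

**Theorem 3.2.** *Let $\ell\ge2$ and $\rho=1/n$. In each case of Table 1, for large $n$ and $M$,*

$$\sup_{f\in\mathcal F,\ f_\varepsilon\in\mathcal E}\mathbb E\|\tilde g-g_\ell\|^2\le C(r_n+r'_M).$$

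*The same holds for $\tilde g^\circ$ if the noise is OS($a$). If $c_\varepsilon$ is small enough and $C_\varepsilon$ large enough, depending only on $a$ or $b$, then the maximal risk of every estimator is at least $c(r_n+r'_M)$.*

No relation between $n$ and $M$ is required.

## 4. ILLUSTRATION

Take $\ell=2$ and Laplace noise, so that $a=2$.

| $\alpha$ | Adaptive rate of CCMN | Lower bound for any cutoff | Minimax rate, attained by $\hat g$ |
|---|---|---|---|
| $1$ | $(\log n/n)^{4/7}$ | $n^{-8/13}$ | $(\log n/n)^{2/3}$ |
| $2$ | $(\log n/n)^{8/9}$ | $n^{-16/17}$ | $\log n/n$ |
| $11/5$ | $(\log n/n)^{44/47}$ | $n^{-88/89}$ | $1/n$ |

TABLE 2. Rates over $\mathcal S(\alpha,\alpha,L)$.

For $\alpha=1$, a noise sample of size of order $(n/\log n)^{2/3}$ is necessary and sufficient to keep the known-noise rate. For $\ell=2$, the class $\mathcal A(1,L)$ and Gaussian noise $\psi(u)=e^{-u^2}$, case 5 gives the minimax rate $\exp(-\sqrt{8\log n})$.

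## 5. PROOFS

Write $x=\sqrt nf_Y^*$ and $Z=\sqrt n(\hat f_Y^*-f_Y^*)$, so that $|\varphi|=\sigma|x|$. Hoeffding's inequality for the real and imaginary parts gives, at each $u$,

$$\mathbb P(|Z|\ge t)\le4e^{-t^2/4},\qquad\text{hence}\quad\mathbb E|Z|^{2k}\le4^{k+1}k!\le(16k)^k.\tag{6}$$

The same bounds hold for $W=\sqrt M|\hat\psi-\psi|$.

### 5.1. Proof of Theorems 2.1, 2.2 and 3.1

We treat unknown noise. Known noise is the special case $\tilde\psi=\psi$, $\mathcal W=0$. Put $\xi=\psi/\tilde\psi$. Part (i) below is a version of the lemma of Neumann (1997).

**Lemma 5.1.** *For $u\neq0$ and $\eta>0$, with $C$ depending only on $\ell$:*

*(i) $\mathbb E|\xi^\ell-1|^2\le C\big(1\wedge(M|\psi|^2)^{-1}\big)$;*

*(ii) $\mathbb E\big[|\xi|^{2\ell}(1+\tilde\Lambda/\Lambda)^\ell\big]\le C$;*

*(iii) $\int|\xi|^{2\ell}\sigma^{2\ell}e^{-(1+\eta)\tilde\Lambda}\le\rho/\eta$ almost surely.*

*Proof.* Let $y=\sqrt M|\psi|$ and $\hat y=\sqrt M|\hat\psi|$, so that $y\le\hat y+W$. If $\hat y\ge1$, then $|\xi-1|=W/\hat y$ and $1\vee y\le\hat y(1+W)$. Otherwise $|\xi-1|=1$ and $1\vee y\le1+W$. In both cases

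$$|\xi-1|\le(1+W)^2/(1\vee y).$$

By (6), each moment of $|\xi|$ is bounded. Part (i) follows from $|\xi^\ell-1|\le\ell|\xi-1|(1\vee|\xi|)^{\ell-1}$.

Next, $\tilde V(u)=\int_{|v|\le|u|}|\xi|^{2\ell}\sigma^{2\ell}$, so $\mathbb E\tilde V\le CV$. Since $\Lambda\ge1$ and $\tilde\Lambda\le\Lambda+\log(1+\tilde V/V)$, we have $(1+\tilde\Lambda/\Lambda)^{2\ell}\le C(1+\tilde V/V)$. The Cauchy–Schwarz inequality gives (ii).

The substitution $t=\tilde V(u)$ bounds the integral in (iii) by $\int_0^\infty(e+t/\rho)^{-1-\eta}dt\le\rho/\eta$. $\square$

**Lemma 5.2.** *Let $x,z\in\mathbb C$, $t\ge1$, $0<\theta<1$ and $Q=|x|^{2\ell-2}(1\wedge|x|^2)|z|^2$. With $C$ depending only on $\ell$ and $\theta$,*

$$|(x+z)^\ell-x^\ell|^2\le C\big(Q+1+|z|^{2\ell}\big),\tag{7}$$

$$\big|(x+z)^\ell\mathbf 1_{|x+z|\ge t}-x^\ell\big|^2\le C\big(Q+(|x|\wedge t)^{2\ell}+|z|^{2\ell}\mathbf 1_{|z|\ge\theta t}\big).\tag{8}$$

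*Proof.* The binomial formula gives $|(x+z)^\ell-x^\ell|^2\le C(|x|^{2\ell-2}|z|^2+|z|^{2\ell})$. Separating $|x|\ge1$ from $|x|<1$ yields (7). For (8) there are three cases.

- Suppose $|x+z|\ge t$ and $|x|\le(1-\theta)t$. Then $|z|\ge\theta t\ge\theta|x|$, and the last term suffices.
- Suppose $|x+z|\ge t$ and $|x|>(1-\theta)t$. Then $|x|^{2\ell-2}|z|^2\le Q/(1-\theta)^2$. Moreover, either $|z|\ge\theta t$ or $|z|\le t\le(|x|\wedge t)/(1-\theta)$.
- Suppose $|x+z|<t$. The left side is $|x|^{2\ell}$, and either $|x|\le2t$ or $|z|\ge|x|/2\ge t$. $\square$

**A common bound.** Let $D$ be $\emptyset$ or $\hat D$, and let $K=\tilde K\cup D$. By Plancherel's formula,

$$\pi\|\tilde g_K-g_\ell\|^2\le\int|\xi^\ell-1|^2|\varphi|^{2\ell}+\int|\xi|^{2\ell}\sigma^{2\ell}\big|(x+Z)^\ell\mathbf 1_K-x^\ell\big|^2.$$

The first integral has mean at most $C\mathcal W$, by Lemma 5.1(i). In the second, apply (7) on $D$ and (8) off $D$. Take $t^2=\kappa\tilde\Lambda$, and choose $\theta<1$ such that $1+\eta:=\theta^3\kappa/4>1$.

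The pair $(Z,D)$ is independent of $(\xi,\tilde\Lambda)$. So the terms $Q$ contribute at most $C\mathcal L$. By Hölder's inequality and (6),

$$\mathbb E\big[|Z|^{2\ell}\mathbf 1_{|Z|\ge\theta t}\,\big|\,\varepsilon'_1,\dots,\varepsilon'_M\big]\le C\big(e^{-\theta^2t^2/4}\big)^\theta=Ce^{-(1+\eta)\tilde\Lambda}.$$

By Lemma 5.1(iii), the last term of (8) thus contributes at most $C\rho$. For the remaining terms, use Lemma 5.1(ii) and the inequality $|x|^2\wedge t^2\le\kappa(1+\tilde\Lambda/\Lambda)(|x|^2\wedge\Lambda)$. We obtain

$$\mathbb E\|\tilde g_K-g_\ell\|^2\le C\Big(\mathcal W+\mathcal L+\rho+\mathbb E\int_{D^c}(|\varphi|^2\wedge\Lambda\sigma^2)^\ell+\mathbb E\int_D\sigma^{2\ell}(1+|Z|^{2\ell})\Big).\tag{9}$$

Taking $D=\emptyset$ proves Theorem 2.1 and its counterpart in Theorem 3.1.

**Concentration on a block.** Let the noise be OS($a$), and put $a'=a\wedge\frac12$. Let $N_j$ be the norm of $Z$ in $\mathbb L^{2\ell}(B_j)$, and let $H_j=\sqrt\ell\,2^{j/(2\ell)}$. As $B_j$ has measure $2^j$, (6) gives $\mathbb EN_j\le4H_j$.

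By duality, $N_j$ is the supremum of the empirical process indexed by the functions $h_w(y)=\mathrm{Re}\int_{B_j}w(u)e^{-iuy}du$. Here $w$ ranges over a countable dense subset of the unit ball of $\mathbb L^{2\ell/(2\ell-1)}(B_j)$. Hölder's inequality gives $|h_w|\le H_j$. Young's convolution inequality and $|\psi(u)|^\ell\le C|u|^{-a'}$ give

$$\mathbb Eh_w(Y_1)^2\le\iint|w(u)w(v)\psi(u-v)|\,du\,dv\le\Big(\int_{|u|\le2^{j+1}}|\psi|^\ell\Big)^{1/\ell}\le CH_j^2\,2^{-ja'/\ell}.$$

Apply Lemma 6.1 with $y=c2^{ja'/\ell}$, which is at most $c\sqrt{2\pi n}$ for $j\le J$. For $c$ small enough,

$$p_j:=\mathbb P(N_j>9H_j)\le\exp(-c2^{ja'/\ell}).\tag{10}$$

**The block rule.** Let $S_j=\int_{B_j}(|x|^2\wedge200\ell j)^\ell\le Cj^\ell2^j$. Truncation is 1-Lipschitz, so

$$|\hat S_j^{1/(2\ell)}-S_j^{1/(2\ell)}|\le N_j.$$

The block is selected when $\hat S_j^{1/(2\ell)}\ge10H_j$. On $\{N_j\le9H_j\}$, it is therefore selected if $S_j^{1/(2\ell)}\ge19H_j$, and rejected if $S_j^{1/(2\ell)}<H_j$.

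Since $\rho\ge n^{-\ell}$, we have $\Lambda\le C\Lambda_0$. On $B_j$ we have $\Lambda_0\asymp j$ and $\sigma^{2\ell}\asymp v_j:=4^{a\ell j}n^{-\ell}$. By Cauchy–Schwarz and the preceding alternative, the contribution of $B_j$ to the last two terms of (9), with $D=\hat D$, is at most

$$Cv_j\big[S_j\,\mathbb P(B_j\not\subset\hat D)+2^j\,\mathbb P(B_j\subset\hat D)^{1/2}\big]\le Cv_j\big[(S_j\wedge2^j)+j^\ell2^jp_j^{1/2}\big].$$

By (10), the terms containing $p_j$ sum to at most $Cn^{-\ell}$. The interval $[-1,1]$ also contributes at most $Cn^{-\ell}$. Hence

$$\mathbb E\|\tilde g^\circ-g_\ell\|^2\le C\Big(\mathcal W+\mathcal L+\rho+\sum_{j=1}^Jv_j(S_j\wedge2^j)+\int_{|u|>2^J}(|\varphi|^2\wedge\Lambda_0\sigma^2)^\ell\Big).$$

The inequality $v_jS_j\le C\int_{B_j}(|\varphi|^2\wedge\Lambda_0\sigma^2)^\ell$ gives the bound with $\mathcal R(\Lambda_0)$.

Now fix $m\le n$. The blocks with $2^{j-1}<\pi m$ satisfy $\sum v_j2^j\le CV(\pi m)$. The other blocks and the last integral contribute at most $C\int_{|u|>\pi m}|\varphi|^{2\ell}$. Since $\mathcal L\le\mathcal B(m)$, the bound with $\mathcal O_n(f)$ follows. $\square$

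### 5.2. Proof of the upper bounds in Theorems 2.3 and 3.2

As $\rho=1/n\le Cr_n$, it suffices to bound $\mathcal R(\Lambda)$ and $\mathcal W$. For $0<U\le\infty$,

$$\mathcal R(\Lambda)\le2\int_{|u|>U}|\varphi|^{2\ell}+2I(U),\qquad I(U)=\int_{|u|\le U}|\varphi|^{2\ell-2}\Lambda\sigma^2,\tag{11}$$

$$\mathcal W\le\int_{|u|>U}|\varphi|^{2\ell}+I'(U),\qquad I'(U)=\frac1M\int_{|u|\le U}\frac{|\varphi|^{2\ell}}{|\psi|^2}.$$

For $U\ge1$, the tail integral is at most $CT(U)$. For $\mathcal S$, and for $\mathcal A$ with $\beta\le1$, this follows from the bound $L^\ell\omega_1(U)^{-2}\omega_2(U)^{2-2\ell}$. For $\beta>1$, integrate the pointwise bound on $\varphi$.

Under SS($b$) we have $\Lambda(u)\le C(1+|u|^b)$. Under OS($a$) we use only $\Lambda\le C\Lambda_0$, so the bounds also cover $\mathcal R(\Lambda_0)$.

**Case 1.** Since $\ell\ge2$, we have $|\varphi|^{2\ell-2}\le C|\varphi|^2\langle u\rangle^{2\alpha}\langle u\rangle^{-2(s-\gamma)}$. Therefore

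$$I(U)\le\frac Cn\sup_{|u|\le U}\langle u\rangle^{2(\gamma+a-s)}\Lambda_0(u).$$

If $s>\gamma+a$, take $U=\infty$ to get $C/n$. Otherwise take $U=(n/\log n)^{1/(2\gamma+2a)}$, for which $I(U)\le CU^{-2s}$. In the same way,

$$\mathcal W\le C\sup_u\langle u\rangle^{-2s}\big(1\wedge\langle u\rangle^{2a}/M\big)\le Cr'_M.$$

**Case 2.** With $U=(\frac14\log n)^{1/b}$ we get $I(U)\le Cn^{-1/2}\log n$. With $U=(\frac14\log M)^{1/b}$ we get $I'(U)\le CM^{-1/2}$. In both bounds $T(U)$ dominates.

**Cases 3 and 4.** The pointwise bound on $\varphi$ gives $I'(\infty)\le C/M$. It also gives $I(\infty)\le C/n$, unless $b=\beta$ and $\ell=2$.

In that situation take $U=(\frac14\log n)^{1/\beta}$. Then $T(U)\le1/n$, and the integral constraint gives $I(U)\le C\Lambda(U)/n$. Moreover,

$$V(U)\le Cn^{-2}U^{1-\beta}e^{4U^\beta}=CU^{1-\beta}\rho.$$

So $\Lambda(U)$ is bounded if $\beta\ge1$, and is at most $C\log\log n$ if $\beta<1$.

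**Case 5.** For large $m$ and $U=m\pm m^{1-\beta}$, we have

$$U^\beta=m^\beta+O(1),\qquad T(U)\asymp T(m),\qquad|U^b-m^b|\ge cm^{b-\beta}.\tag{12}$$

Take the minus sign. As $b>\beta$, for fixed $k$ and large $U$ the function $u^b-ku^\beta$ attains its maximum over $[0,U]$ at $U$. With $m=m_n$ this gives

$$I(U)\le\frac Cn\,U^{1+b}e^{2U^b-2(\ell-1)U^\beta}\le CU^{1+b}e^{-2(m^b-U^b)}e^{-2\ell U^\beta}=o(T(m)).$$

With $m=\mu_M$ it gives $I'(U)\le CUe^{-2(m^b-U^b)}e^{-2\ell U^\beta}=o(T(m))$. $\square$

### 5.3. Proof of the lower bound in Theorem 2.3

Let $p$ be the convolution of the Fejér and Cauchy densities, so that $p^*(u)=(1-|u|)_+e^{-|u|}$. For $0<h\le1$, $0\le A\le1$ and $v\ge h$, put

$$f_0(y)=hp(hy),\qquad f_{v,A}(y)=f_0(y)(1+A\cos vy).$$

These are densities, because $p^*(v/h)=0$. Denote their $\ell$-fold convolutions by $G_0$ and $G_{v,A}$. We have

$$f^*_{v,A}(u)=p^*\Big(\frac uh\Big)+\frac A2p^*\Big(\frac{u-v}h\Big)+\frac A2p^*\Big(\frac{u+v}h\Big).$$

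For $v\ge2$ the three peaks do not overlap. Hence, for some $c_\ell>0$ and all $v'\ge v+2h$,

$$\|G_{v,A}-G_{v,A'}\|^2=c_\ell h(A^\ell-A'^\ell)^2,\qquad\|G_{v,A}-G_{v',A}\|^2=2c_\ell hA^{2\ell}.\tag{13}$$

The next lemma adapts the argument of Fan (1991), uniformly in the scale $h$.

**Lemma 5.3.** *Under (A2), for $v\ge2$,*

$$\chi^2(f_{v,A}\star f_\varepsilon,\ f_0\star f_\varepsilon)\le CA^2(1+hv^d)^2\,\nu(v-h)^{-2},$$

*where $C$ does not depend on $h,A,v$.*

*Proof.* Under $f_0$, $hY_1$ is the sum of a Cauchy variable, a Fejér variable $F$ and $h\varepsilon_1$, all independent. Choose $R$ with $\mathbb P(|F|+|\varepsilon_1|\le R)\ge1/2$. The density of $hY_1$ at $y$ is at least $[2\pi(1+(|y|+R)^2)]^{-1}$. Thus

$$(f_0\star f_\varepsilon)(y)\ge ch/(1+h^2y^2).$$

The function $w=(f^*_{v,A}-f_0^*)\psi$ is Lipschitz and supported on $\{||u|-v|\le h\}$. By Plancherel's formula, the divergence is at most $Ch^{-1}\int(|w|^2+h^2|w'|^2)$. Finally, $|w|+h|w'|\le CA(1+hv^d)/\nu(v-h)$ almost everywhere. $\square$

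**Membership in the class.** As $L>1$, there is $h_0\in(0,1]$ with $\omega_2(2h_0)^2\le L$ and $4h_0\,\omega_1(2h_0)^2\le L-1$. Let $h\le h_0$. Then $f_0$ and $f_{h,A}$ belong to $\mathcal F$. So does $f_{v,A}$, $v\ge2$, provided that

$$A\,\omega_2(v+h)\le1\qquad\text{and}\qquad hA^2\omega_1(v+h)^2\le1.$$

For large $U$ and a small constant $c_0$, these conditions hold for the following choices:

$$\begin{array}{llll}\mathcal S:&h=h_0U^{-2(\alpha-\gamma)},&A=c_0U^{-\gamma},&U+h\le v\le2U-h;\\ \mathcal A:&h=h_0U^{-(\beta-1)_+},&A=c_0e^{-U^\beta},&U+h\le v\le U+4U^{1-\beta}-h.\end{array}\tag{14}$$

In both cases $hA^{2\ell}\asymp T(U)$.

**The bound $c/n$.** Take $h=h_0$ and $A=n^{-1/2}$, and compare $f_0$ with $f_{h,A}$. The inequality $|f_{h,A}-f_0|\le Af_0$ is preserved by convolution, so the Kullback divergence between the samples is at most $nA^2=1$. Moreover,

$$G^*_{h,A}(u)-G_0^*(u)\ge\tfrac A2\,p^*(u/h)^{\ell-1}p^*(u/h-1).$$

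The squared distance between the targets is thus at least $c/n$. Lemma 6.2 gives the lower bound $c/n$ in all cases, which settles case 3.

**The other bounds.** Use (14), and take as hypotheses $f_0$ and the densities $f_{U+(2k-1)h,A}$, $1\le k\le N$. By (13), the targets are at squared distance at least $cT(U)$ from each other. By Lemma 5.3, the Kullback divergences to the sample under $f_0$ are at most

$$\mathcal K=CnA^2U^{2d}\nu(U)^{-2}.$$

We choose $U$ and $N$ as follows.

- Case 1: $U=(n/\log n)^{1/(2\gamma+2a)}$ and $N=\lfloor U/2\rfloor$. Then $\mathcal K\le Cc_0^2\log n$ and $\log N\asymp\log n$.
- Case 2: $U=(\log n)^{1/b}$ and $N=2$. Then $\mathcal K\to0$.
- Case 4: $e^{4U^\beta}=n/\log\log n$ and $N=\lfloor U^{1-\beta}\rfloor$. Then $\mathcal K\le Cc_0^2\log\log n$ and $\log N\asymp\log\log n$.
- Case 5: $U=m_n+m_n^{1-\beta}$ and $N=2$. Then $\mathcal K\le CU^{2d}e^{-2(U^b-m_n^b)}\to0$, by (12).

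All the frequencies used lie in the ranges of (14). For $c_0$ small and $n$ large, $\mathcal K\le\frac1{10}\log N$. Lemma 6.2 gives the lower bound $cT(U)$, and $T(U)\vee n^{-1}\asymp r_n$. $\square$

### 5.4. Proof of the lower bound in Theorem 3.2

**A reference noise.** In the OS case let $\zeta=1/\nu$, which is the characteristic function of a symmetrized Gamma density. In the SS case let $\zeta$ be smooth, even and positive, with $\zeta(0)=1$ and $\zeta=1/\nu$ outside $[-1,1]$. Its inverse Fourier transform is then a real Schwartz function.

Since $p(y)\ge c/(1+y^2)$, for a small $\lambda>0$ the function $\psi_0=(1-\lambda)p^*+\lambda\zeta$ is the Fourier transform of a density $e_0$ with $e_0(y)\ge c/(1+y^2)$. The product $\nu\psi_0$ is bounded away from zero and infinity. We require

$$c_\varepsilon\le\tfrac14\inf(\nu\psi_0)^2,\qquad C_\varepsilon\ge\sup(\nu\psi_0)^2.$$

On $[1,\infty)$ we have $|\psi_0^{(j)}(u)|\le Cu^{jd}/\nu(u)$ for $j\le2$. In particular $e_0$ satisfies (A2). If we fix $f_\varepsilon=e_0$, the noise sample does not change the divergences of Section 5.3. This gives the lower bound $cr_n$.

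**The term $r'_M$.** As in Neumann (1997), we build two models with the same law of $Y$. Take $U,h,A$ as in (14). Let $\tau=1$ for $\mathcal S$ and $\tau=h$ for $\mathcal A$, and set $v=U+2\tau$. Fix a smooth even function $k$ with $\mathbf 1_{[-1,1]}\le k\le\mathbf 1_{[-2,2]}$, and put

$$k_v(u)=k\Big(\frac{u-v}\tau\Big)+k\Big(\frac{u+v}\tau\Big),\qquad\delta=c_1\Big(1\wedge\frac{\tau\,\nu(U)}{U^{2d}\sqrt M}\Big),\qquad\psi_1=\psi_0(1-\delta k_v).$$

The inverse Fourier transform $w$ of $\psi_0k_v$ is real and has integral zero. It satisfies

$$(1+y^2)|w(y)|\le\int|\psi_0k_v|+\int|(\psi_0k_v)''|\le C\tau^{-1}U^{2d}/\nu(U).$$

For $c_1\le1/2$ small enough, $e_1=e_0-\delta w$ therefore satisfies $|e_1-e_0|\le M^{-1/2}e_0$. So $e_1$ is a density, and $M\chi^2(e_1,e_0)\le1$. It belongs to $\mathcal E$, since $\psi_0/2\le\psi_1\le\psi_0$.

The function $k_v$ equals 1 on the side peaks of $f^*_{v,A}$ and 0 on the central peak. Hence

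$$f^*_{v,A}\,\psi_1=f^*_{v,(1-\delta)A}\,\psi_0.$$

The pairs $(f_{v,A},e_1)$ and $(f_{v,(1-\delta)A},e_0)$ thus give the same law to the $Y_j$, and the total Kullback divergence is at most 1. By (13) and Lemma 6.2, the maximal risk is at least $c\delta^2T(U)$.

A fixed large $U$ gives $c/M$. In cases 1, 2 and 5, take respectively $U=M^{1/(2a)}$, $U=(\log M)^{1/b}$ and $U=\mu_M+\mu_M^{1-\beta}$. Then $\delta\asymp1$, by (12) in the last case, and $T(U)\vee M^{-1}\asymp r'_M$. $\square$

### 5.5. Proof of Proposition 2.1

**Upper bound.** Take $\rho=n^{-\ell}\le\mathcal O_n(f)$, and let $m$ minimize $\mathcal B$. If $\|f\|\le1$, then $V(\pi m)\le\mathcal B(1)\le C$, so $\Lambda(\pi m)\le C\log n$. Inequality (11) is valid for all $\ell\ge1$. With $U=\pi m$ it gives $\mathcal R(\Lambda)\le C\mathcal O_n(f)\log n$, and Theorem 2.1 applies.

**Lower bound.** We use the two-point argument of Lepski (1990) and Brown and Low (1996). Let $U$ be the largest multiple of $\pi$ with $e^{2U^b}\le n^{1-1/(2\ell)}$, and put

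$$t^2=e^{2U^b}/n=n^{-1/(2\ell)+o(1)},\qquad h=U^{1-b},\qquad A^2=c_0t^2\log n.$$

Let $f_1=f_{U-h,A}$, and let $\mathbb P_0,\mathbb P_1$ be the laws of the sample under $f_0,f_1$. Both densities are bounded by $1/\pi$, so their norms are at most 1.

Since $(U-2h)^b\ge U^b-2b$, Lemma 5.3 gives $n\chi^2\le Cc_0\log n$. Fix $c_0$ so that

$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=(1+\chi^2)^n\le n^{1/4}.$$

By (13), the distance $\Delta$ between the two targets satisfies $\Delta^2\asymp hA^{2\ell}=n^{-1/2+o(1)}$. The choices $m=1$ and $m=U/\pi$ give, respectively,

$$\mathcal O_n(f_0)\le C/n,\qquad\mathcal O_n(f_1)\le C\big(n^{-1}+hA^{2\ell-2}t^2+ht^{2\ell}\big)\le C\Delta^2/\log n.$$

Suppose that the risk of $\bar g$ at $f_0$ is at most $\mathcal O_n(f_0)\log n$; otherwise there is nothing to prove. Let $E=\{\|\bar g-G_0\|>\Delta/2\}$. Markov's inequality gives $\mathbb P_0(E)\le n^{-1/2+o(1)}$, and Cauchy–Schwarz then gives $\mathbb P_1(E)\le n^{-1/8+o(1)}$. For large $n$, the risk at $f_1$ is therefore at least $\Delta^2/8\ge c\,\mathcal O_n(f_1)\log n$. $\square$

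### 5.6. Proof of Proposition 2.2

Take $U=n^{\ell/(2s+2a\ell+1)}$ and $f=f_{U+h,A}$, with $h$ and $A$ as in (14). If $t\le U$, the estimator misses the side peaks, and its loss is at least $cU^{-2s}$.

Suppose $t>U$. Since $\varphi$ vanishes on $[U/2,U]$, Jensen's inequality shows that the loss is at least

$$\frac1{2\pi}\int_{U/2}^U\sigma^{2\ell}|Z|^{2\ell}\ge c\,\frac{U^{2a\ell+1}}{n^\ell}\,\Gamma^\ell=cU^{-2s}\,\Gamma^\ell,\qquad\Gamma=\frac2U\int_{U/2}^U|Z|^2.$$

Here $\mathbb E\Gamma=1$, and $\mathbb E\Gamma^2\le C$ by (6). The Paley–Zygmund inequality gives $\mathbb P(\Gamma\ge1/2)\ge c$. On this event the loss is at least $cU^{-2s}$ for all $t$ at once. $\square$

## 6. APPENDIX

The first lemma is Talagrand's inequality, in the form given by Massart (2000).

**Lemma 6.1.** *Let $Y_1,\dots,Y_n$ be i.i.d., and let $\mathcal H$ be a countable class of real functions with $|h|\le H$ and $\mathrm{Var}\,h(Y_1)\le v$. Put $N=\sup_{h\in\mathcal H}|n^{-1/2}\sum_i(h(Y_i)-\mathbb Eh(Y_i))|$. There is a universal constant $C$ such that, for all $y>0$,*

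$$\mathbb P\big(N\ge2\mathbb EN+C\sqrt{vy}+CHy/\sqrt n\big)\le e^{-y}.$$

The second follows from Theorems 2.2 and 2.5 of Tsybakov (2009). Recall that the Kullback divergence $\mathrm{KL}$ is additive over independent observations and is at most the $\chi^2$ divergence.

**Lemma 6.2.** *Let $\mathbb P_0,\dots,\mathbb P_N$ be laws of the data whose targets are at mutual distance at least $\Delta$. Suppose that $N=1$ and $\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le1$, or that $N\ge2$ and $\max_k\mathrm{KL}(\mathbb P_k,\mathbb P_0)\le\frac1{10}\log N$. Then every estimator has maximal quadratic risk at least $c\Delta^2$, where $c>0$ is universal.*
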